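# A Short Proof of Robust Mean Estimation from Doubly Corrupted and Heterogeneous Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Data pooled from many sources can be damaged one source at a time or one record at a time. In the double corruption model, $N$ users hold $n$ samples each in $\mathbb R^d$. An adversary rewrites an $\varepsilon$-fraction of the batches and an $\alpha$-fraction of every other batch. Suppose the covariances are at most the identity and the user means lie within $\sqrt\beta$ of a target. Aliakbarpour, Braverman, Liu and Yin showed, using a two-level sum-of-squares program, that the target can be estimated in polynomial time with error $O(\sqrt{\alpha+\beta+\varepsilon/n})$.

We give a short, elementary proof of their theorem. We list the samples user by user, average consecutive blocks, and run the ordinary spectral filter on the averages. One counting inequality handles both levels of corruption. The proof is self-contained, including the analysis of the filter, and uses no sum-of-squares, truncation, or matrix concentration inequality. It also improves the factor $d\log(d/\delta)$ in the sample complexity to $d+\log(1/\delta)$, where $\delta$ is the failure probability.

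## 1 Introduction

An analyst who pools data from many sources faces three difficulties. Some sources are dishonest, honest sources hold a few faulty records, and different sources sample slightly different populations. Aliakbarpour, Braverman, Liu and Yin [ABLY26] combined these in one model and gave an efficient mean estimator for it. Their estimator selects users and samples jointly. Its analysis uses two nested truncations, two covariance constraints, and a degree-six sum-of-squares (SoS) argument linking the two levels.

We show that the two levels never have to be distinguished. After one averaging step, what remains is a single set of points with a small constant fraction of outliers.

### 1.1 Problem Setup

We use the model of [ABLY26].

**Definition 1.1 ($(\varepsilon,\alpha)$-double corruption).** An adversary sees all clean points $z_{i,j}\in\mathbb R^d$, where $i\in[N]$ is the user and $j\in[n]$. It overwrites the whole batches of at most $\varepsilon N$ users, and at most $\alpha n$ points in each other batch, with values of its choice.

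**Problem 1.2 (Doubly corrupted and heterogeneous batches).** The clean points are independent, and those of user $i$ have law $P_i$. This law has mean $\mu_i$ and covariance at most $\mathbb I_d$, and $\|\mu_i-\mu\|_2\le\sqrt\beta$ for an unknown $\mu$. Given $\varepsilon,\alpha,\beta$ and the batches after $(\varepsilon,\alpha)$-double corruption, estimate $\mu$ in Euclidean norm.

**The two extremes.** A robust estimator run on individual samples pays $\sqrt\varepsilon$ for the dishonest users, whereas the goal is $\sqrt{\varepsilon/n}$. A robust estimator run on whole-batch averages fails once $\alpha n\ge1$, since every average can then be corrupted. This suggests looking at other scales.

**Question 1.3.** Is there a block length at which plain averaging reduces Problem 1.2 to a problem with one level of corruption?

### 1.2 Main Results

The answer is yes, and it gives the following theorem.

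**Theorem 1.4.** *Let $\delta\in(0,1/10)$, $\varepsilon,\alpha\in[0,1/400]$, $\beta\ge0$, and $nN\ge400\log(1/\delta)$. In the setting of Problem 1.2, Algorithm 1 runs in time $(Nnd)^{O(1)}$, and with probability at least $1-\delta$ its output satisfies*
$$
\|\widehat\mu-\mu\|_2=O\left(\sqrt{\alpha+\beta+\frac{\varepsilon}{n}+\frac{d+\log(1/\delta)}{nN}}\right).
$$

No relation between $n$ and $d$, or between $n$ and $\alpha$, is assumed. The main theorem of [ABLY26] follows at once, with explicit constants in its hypotheses.

**Corollary 1.5 (Main theorem of [ABLY26]).** *Let $\delta\in(0,1/10)$, $\varepsilon,\alpha\in(0,1/1200)$, and $\beta\in[0,1/1200)$. Put $r:=\alpha+\beta+\varepsilon/n$. If $nN\ge\frac dr\log\frac d\delta$, then an algorithm with running time $(Nnd)^{O(1)}$ solves Problem 1.2 with error $O(\sqrt r)$, with probability at least $1-\delta$.*

*Proof.* We have $r\le1/400$ and $rnN\ge\max\{d,\log(1/\delta)\}$. Apply Theorem 1.4 with failure probability $\delta':=e^{-rnN}\le\delta$. Its hypothesis holds because $400\log(1/\delta')=400rnN\le nN$. The quantity under the square root is at most $3r$. ∎

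**Algorithmic ideas.** Write the samples in one list, user after user, and cut it into blocks of length $m$. A corrupted sample spoils at most one block. A corrupted user occupies an interval of the list, and so spoils at most $n/m+2$ blocks. The fraction of spoiled blocks is therefore at most about
$$
\varepsilon+m\,(\alpha+2\varepsilon/n).
$$
This is a small constant for $m$ up to order $1/(\alpha+\varepsilon/n)$. At that length, a clean block average has variance $O(\alpha+\varepsilon/n)$ in every direction, which is the squared error we want.

**Remark 1.6.** The proof of Corollary 1.5 needs only $nN\ge(d+\log(1/\delta))/r$. This additive dependence on $\log(1/\delta)$ was left open in [ABLY26, Section 1.2].

**Remark 1.7.** [ABLY26] describe an obstruction to filtering the pooled samples before examining the users. It does not apply here, because our blocks are formed from the user labels before any filtering. Their lower bounds are separate results, which we neither use nor reprove.

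### 1.3 Related Work

**Robust statistics.** Efficient robust mean estimation in high dimensions began with [DKK+16, LRV16]. Filtering under bounded covariance is due to [DKK+17], and the version with soft weights is developed in [SCV18, Ste18, DHL19, HLZ20, ZJS20]. Lemma B.2 and the invariant in its proof come from this line of work. We include a compact proof for a constant fraction of outliers, which is the only case we need.

**Median-of-means.** Averaging blocks before robust aggregation is the median-of-means principle; see [LM19, DL19] for its high-dimensional form. The closest algorithms to ours are those of Diakonikolas, Kane and Pensia [DKP20, Proposition 1.6] and Hopkins, Li and Zhang [HLZ20], who filter block averages of i.i.d. data. The blocks in [DKP20] are random, which in our setting would scatter a dishonest user's samples over many blocks. Our contribution is the observation that contiguous blocks of the right length solve Problem 1.2, together with a short complete analysis.

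**Barrier arguments.** For i.i.d. vectors, statements like Lemma B.1 are known through duality and empirical process bounds [DKP20, HLZ20]. Our proof instead uses the potential and one-step estimate of Batson, Spielman and Srivastava [BSS12], which Srivastava and Vershynin [SV13] applied to independent random vectors. In [SV13] every vector is kept and the barrier moves by a random amount, which requires more than two moments. We move the barrier by a fixed amount and discard the vectors that do not fit.

**Learning from multiple sources.** Untrusted batches were introduced for discrete distributions by Qiao and Valiant [QV18]. Outliers combined with local perturbations are treated in [PP24], and random bucketing is used to reduce heterogeneity among users in [KHJ22]. The only earlier proof of Corollary 1.5 that we know is the one in [ABLY26].

## 2 Technical Overview

**Notation.** We write $[k]=\{1,\dots,k\}$, and logarithms are natural. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\succ0$ means that $A$ is positive definite.

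### 2.1 Background: A Constant Fraction of Outliers

Suppose that four fifths of the points $y_1,\dots,y_k$ form a set $G$ with
$$
\sum_{t\in G}\langle v,y_t-\mu\rangle^2\le L\qquad\text{for every unit vector }v. \tag{1}
$$
Then the filter finds $\mu$ to within $O(\sqrt{L/k})$, whatever the other points are. An error of this size is all we need, so no separate concentration bound for an empirical mean is required.

### 2.2 Double Corruption and Heterogeneity: Solving Question 1.3

We take the $y_t$ to be the observed block averages. The clean block averages are independent and have covariance at most $\mathbb I_d/m$. Their means lie within $\sqrt\beta$ of $\mu$, even when a block spans several users. Two lemmas then take the roles that satisfiability and identifiability have in an SoS proof.

1. **Existence.** With probability at least $1-e^{-k/50}$, nine tenths of the clean averages satisfy (1) with $L=O((k+d)/m+k\beta)$. Removing the spoiled blocks leaves a set $G$ of the required size.
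2. **Recovery.** Whenever such a set exists, the filter has squared error $O(L/k)=O(1/m+d/(nN)+\beta)$.

---

**Roadmap.** Appendix A records two facts from linear algebra. Appendix B states the algorithm and the two lemmas, derives Theorem 1.4 from them, and then proves the lemmas.

## A Preliminaries

**Fact A.1 (Rank-one update).** *If $A\succ0$ and $\xi^\top A^{-1}\xi<1$, then $A-\xi\xi^\top\succ0$ and*
$$
\operatorname{tr}\big[(A-\xi\xi^\top)^{-1}\big]=\operatorname{tr}[A^{-1}]+\frac{\xi^\top A^{-2}\xi}{1-\xi^\top A^{-1}\xi}.
$$

*Proof.* For $v\ne0$, Cauchy–Schwarz gives $\langle\xi,v\rangle^2\le(\xi^\top A^{-1}\xi)(v^\top Av)<v^\top Av$. Multiplying out shows that the inverse is $A^{-1}+A^{-1}\xi\xi^\top A^{-1}/(1-\xi^\top A^{-1}\xi)$, which is the Sherman–Morrison formula. Now take traces. ∎

**Fact A.2.** *If $\mathbb E[\xi\xi^\top]\preceq\mathbb I_d$ and $Q\succeq0$ is fixed, then $\mathbb E[\xi^\top Q\xi]=\operatorname{tr}\big[Q\,\mathbb E[\xi\xi^\top]\big]\le\operatorname{tr}[Q]$.*

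## B Learning From Doubly Corrupted and Heterogeneous Batches

### B.1 Algorithmic Design and Key Lemmas

Set $M:=nN$ and
$$
\gamma:=\alpha+\frac{2\varepsilon}{n}+\frac{\log(1/\delta)}{M},\qquad
m:=\Big\lfloor\frac1{100\gamma}\Big\rfloor,\qquad
k:=\Big\lfloor\frac Mm\Big\rfloor,\qquad
L:=\frac{80(k+d)}{m}+2k\beta .
$$

> **Algorithm 1 (Block and filter).**
>
> 1. List the observed samples user by user. If the adversary may also reorder the samples within a batch, first shuffle each batch uniformly at random.
> 2. Cut the first $km$ entries into $k$ consecutive blocks of length $m$. Let $y_1,\dots,y_k$ be their averages.
> 3. Output $\widehat\mu:=\mathrm{Filter}(y_1,\dots,y_k;L)$.

> **Algorithm 2 ($\mathrm{Filter}(y_1,\dots,y_k;L)$).** Start with $w_1=\dots=w_k=1$ and repeat:
>
> 1. Let $\nu:=\sum_t w_ty_t\big/\sum_t w_t$. (If all weights are zero, return $0$.)
> 2. Find a unit vector $v$ with $\sum_t w_t\langle v,y_t-\nu\rangle^2\ge100L$. If there is none, return $\nu$.
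> 3. Put $s_t:=\langle v,y_t-\nu\rangle$, and multiply each $w_t$ by $1-s_t^2\big/\max_{u:\,w_u>0}s_u^2$.

**Lemma B.1 (Existence).** *Let $\xi_1,\dots,\xi_k\in\mathbb R^d$ be independent random vectors with $\mathbb E[\xi_t\xi_t^\top]\preceq\mathbb I_d$. With probability at least $1-e^{-k/50}$, some $S\subseteq[k]$ with $|S|\ge9k/10$ satisfies*
$$
\sum_{t\in S}\xi_t\xi_t^\top\preceq40(k+d)\,\mathbb I_d .
$$

**Lemma B.2 (Recovery).** *Let $y_1,\dots,y_k,\mu\in\mathbb R^d$ and $L>0$. If (1) holds for some $G\subseteq[k]$ with $|G|\ge4k/5$, then Algorithm 2 returns $\nu$ with $\|\nu-\mu\|_2\le8\sqrt{L/k}$.*

### B.2 Proof of Theorem 1.4

The hypotheses give $\gamma\le1/100$. Hence $m\ge1$ and $M/m\ge100\gamma M\ge100\log(1/\delta)>1$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,
$$
\frac1{200\gamma}\le m\le\frac1{100\gamma},\qquad k\ge\frac M{2m}\ge50\log(1/\delta). \tag{2}
$$

We may assume that each index $(i,j)$ has a fixed position in the list. Indeed, if the adversary reorders the batches, then its permutations composed with our fresh uniform ones are uniform and independent of the data. We condition on these compositions, which leaves the law of the clean samples unchanged.

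**Counting spoiled blocks.** Call a block *spoiled* if it contains an overwritten sample. The $n$ consecutive positions of one user contain at most $n/m$ whole blocks and meet at most two others. Outside the fully corrupted users, at most $\alpha M$ samples are overwritten. By (2), the number of spoiled blocks is at most
$$
\varepsilon N\Big(\frac nm+2\Big)+\alpha M\le\frac Mm(\varepsilon+m\gamma)\le2k\Big(\frac1{400}+\frac1{100}\Big)=\frac k{40}. \tag{3}
$$

**Correctness.** Let $\bar z_t$ be the average of block $t$ before corruption. The $\bar z_t$ are independent, and each is an average of $m$ independent samples. Thus $\operatorname{Cov}[\bar z_t]\preceq\mathbb I_d/m$ and $\|\mathbb E[\bar z_t]-\mu\|_2\le\sqrt\beta$.

Apply Lemma B.1 to $\xi_t:=\sqrt m\,(\bar z_t-\mathbb E[\bar z_t])$. By (2), it provides a set $S$ with probability at least $1-\delta$. This event depends only on the clean data, and on it the following argument holds for every choice of the adversary.

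Let $G$ be the set of unspoiled blocks in $S$. By (3), $|G|\ge9k/10-k/40=7k/8$. For $t\in G$ we have $y_t=\bar z_t$, so every unit vector $v$ satisfies
$$
\sum_{t\in G}\langle v,y_t-\mu\rangle^2\le\sum_{t\in S}\Big(\frac2m\langle v,\xi_t\rangle^2+2\beta\Big)\le\frac{80(k+d)}m+2k\beta=L .
$$
Lemma B.2 and (2) now give
$$
\|\widehat\mu-\mu\|_2^2\le\frac{64L}k=64\Big(\frac{80}m+\frac{80d}{km}+2\beta\Big)=O\Big(\gamma+\frac dM+\beta\Big),
$$
which is the claimed bound.

**Running time.** Each update sets a positive weight to zero, so there are at most $k$ updates. For step 2 of the filter, run symmetric Gaussian elimination on
$$
H:=100L\,\mathbb I_d-\sum_tw_t(y_t-\nu)(y_t-\nu)^\top .
$$
Either all pivots are positive and $H\succ0$, or the first nonpositive pivot gives a vector $v\ne0$ with $v^\top Hv\le0$. Step 3 does not depend on the length of $v$. The total cost is $O(Md+k^2d^2+kd^3)$ arithmetic operations, and $k\le M$. ∎

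### B.3 Existence

*Proof of Lemma B.1.* Call a symmetric matrix $B$ *safe* if $B\succ0$ and $\operatorname{tr}[B^{-1}]\le1/40$. Start from the safe matrix $B_0:=40d\,\mathbb I_d$.

At step $t$, let $A:=B_{t-1}+40\,\mathbb I_d$, which is also safe. If $A-\xi_t\xi_t^\top$ is safe, *accept* $t$ and set $B_t:=A-\xi_t\xi_t^\top$. Otherwise *reject* $t$ and set $B_t:=A$. Every $B_t$ is safe, so the set $S$ of accepted indices satisfies
$$
40(k+d)\,\mathbb I_d-\sum_{t\in S}\xi_t\xi_t^\top=B_k\succ0 .
$$
It remains to show that few indices are rejected.

Condition on $\xi_1,\dots,\xi_{t-1}$, which fixes $B_{t-1}$ and $A$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $B_{t-1}$, then
$$
\Delta:=\operatorname{tr}[B_{t-1}^{-1}]-\operatorname{tr}[A^{-1}]=\sum_{j=1}^d\frac{40}{\lambda_j(\lambda_j+40)}\ge40\operatorname{tr}[A^{-2}]>0 .
$$
Define
$$
q:=\xi_t^\top A^{-1}\xi_t+\frac{\xi_t^\top A^{-2}\xi_t}{\Delta}.
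$$
If $q<1$, then $\xi_t^\top A^{-1}\xi_t<1$ and $\xi_t^\top A^{-2}\xi_t<\Delta\,(1-\xi_t^\top A^{-1}\xi_t)$. Fact A.1 then shows that $A-\xi_t\xi_t^\top\succ0$ and that its inverse has trace less than $\operatorname{tr}[A^{-1}]+\Delta=\operatorname{tr}[B_{t-1}^{-1}]\le1/40$. So $t$ is accepted whenever $q<1$.

By Markov's inequality and Fact A.2, the conditional probability of rejecting $t$ is therefore at most
$$
\mathbb E[q\mid\xi_1,\dots,\xi_{t-1}]\le\operatorname{tr}[A^{-1}]+\frac{\operatorname{tr}[A^{-2}]}\Delta\le\frac1{40}+\frac1{40}=\frac1{20}.
$$
Let $R$ be the number of rejections. Conditioning one step at a time gives $\mathbb E[2^R]\le1.05^k$, and hence
$$
\Pr[R>k/10]\le\big(1.05\cdot2^{-1/10}\big)^k\le e^{-k/50},
$$
where the last step uses $\log1.05<0.049$ and $\log2>0.69$. ∎

### B.4 Recovery

*Proof of Lemma B.2.* The weights stay in $[0,1]$, and the algorithm stops after at most $k$ updates. Write $g:=\sum_{t\in G}w_t$ and $b:=\sum_{t\notin G}w_t$. We show by induction that
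$$
g-b\ge3k/5 \tag{4}
$$
throughout. This holds initially because $|G|\ge4k/5$.

Suppose (4) holds at the start of an iteration. Then $g>0$, so $\nu$ is defined. Since $b\le k/5$, we also have $g\ge4b$. For any unit vector $v$, put
$$
s_t:=\langle v,y_t-\nu\rangle,\qquad e_t:=\langle v,y_t-\mu\rangle,\qquad a:=\langle v,\mu-\nu\rangle,\qquad V:=\sum_tw_ts_t^2 .
$$
We have $s_t=e_t+a$, and $\sum_tw_ts_t=0$ by the definition of $\nu$. Therefore
$$
g\,|a|=\Big|\sum_{t\in G}w_te_t+\sum_{t\notin G}w_ts_t\Big|\le\sqrt{gL}+\sqrt{bV},
$$
where the inequality is Cauchy–Schwarz together with (1). Dividing by $\sqrt g$ and using $g\ge4b$ gives
$$
\sqrt g\,|a|\le\sqrt L+\tfrac12\sqrt V. \tag{5}
$$

**Case 1 (the algorithm updates).** Take the direction $v$ that it uses, so that $V\ge100L$. By the triangle inequality, (1) and (5),
$$
\Big(\sum_{t\in G}w_ts_t^2\Big)^{1/2}\le\sqrt L+\sqrt g\,|a|\le2\sqrt L+\tfrac12\sqrt V\le0.7\sqrt V .
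$$
So $G$ contributes less than half of $V$. The weight lost by index $t$ is proportional to $w_ts_t^2$. Hence $g$ decreases by less than $b$ does, and (4) is preserved.

**Case 2 (the algorithm stops).** Now $V<100L$ for every unit vector $v$. By (5) and $g\ge3k/5$,
$$
|\langle v,\mu-\nu\rangle|\le6\sqrt{L/g}\le\sqrt{60L/k}\le8\sqrt{L/k}.
$$
Taking the supremum over $v$ finishes the proof. ∎

**Remark B.3 (Bit complexity).** For rational inputs, round each weight down to a multiple of $1/(10k)$ after every update, so that all numbers have polynomial length. Over the whole run, rounding lowers $g-b$ by at most $k/10$. In Appendix B.2 we have $|G|\ge7k/8$, so $g-b$ starts at $3k/4$ or more. Thus (4) and the error bound still hold.

## References

- **[ABLY26]** M. Aliakbarpour, V. Braverman, Y. Liu, and J. Yin. High-dimensional robust mean estimation from doubly corrupted and heterogeneous batches. arXiv:2602.20698, 2026.
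- **[BSS12]** J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.
- **[DHL19]** Y. Dong, S. B. Hopkins, and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.
- **[DKK+16]** I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- **[DKK+17]** I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.
- **[DKP20]** I. Diakonikolas, D. M. Kane, and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*, 2020. arXiv:2007.15618.
- **[DL19]** J. Depersin and G. Lecué. Robust subgaussian estimation of a mean vector in nearly linear time. arXiv:1906.03058, 2019.
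- **[HLZ20]** S. B. Hopkins, J. Li, and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. *NeurIPS*, 2020. arXiv:2007.15839.
- **[KHJ22]** S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.
- **[LM19]** G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 47:783–794, 2019.
- **[LRV16]** K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- **[PP24]** T. Pittas and A. Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. arXiv:2410.17230, 2024.
- **[QV18]** M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.
- **[SCV18]** J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.
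- **[Ste18]** J. Steinhardt. *Robust Learning: Information Theory and Algorithms*. PhD thesis, Stanford University, 2018.
- **[SV13]** N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*, 41:3081–3111, 2013.
- **[ZJS20]** B. Zhu, J. Jiao, and J. Steinhardt. Robust estimation via generalized quasi-gradients. arXiv:2005.14073, 2020.
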